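# On the Least Favorable Noise for Distributed Estimation from Quantized Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among all noises of a given variance, Gaussian noise leaves the least Fisher information about a location parameter. We ask which noise plays this role when the sensors quantize. For one-bit sensors the answer is the cosine density, which Vempaty, He, Chen and Varshney singled out as the noise for which threshold quantizers reach the noiseless performance limit. It is the unique least favorable noise under every $L^r$ constraint, $1\le r\le\infty$. For variance $\sigma^2$ it leaves information $(\pi^2/4-2)/\sigma^2$, against $2/(\pi\sigma^2)$ for Gaussian noise. We construct dithered quantizers that guarantee the worst-case value without knowledge of the noise density. For bounded noise and a total rate constraint, we show that two bits per sensor is the optimal allocation for every prior. Finally, we find the exact asymptotic minimax mean-square error of $N$ one-bit sensors in unknown symmetric noise. It is $4a^2/(\pi^2N)$ for noise bounded by $a$, without feedback, and $\sigma^2/((\pi^2/4-2)N)$ for noise of variance at most $\sigma^2$, with one broadcast.

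## I. Introduction

In distributed estimation, sensors observe a parameter in additive noise and send a few bits each to a fusion center (FC). Quantizers are usually designed for a given noise density. Score-function quantizers then maximize the Fisher information at a given parameter value [4], and identical binary quantizers have been optimized for the worst parameter value in [2], [3]. Vempaty, He, Chen and Varshney [1] used the prior-averaged Fisher information as the criterion. They proved that one bit per sensor is the best use of a rate budget for Gaussian noise at low signal-to-noise ratio (SNR). They also found that a threshold quantizer attains the noiseless limit of [2] when the noise density is one arch of a cosine.

A designer often knows only the power or the amplitude of the noise. Without quantization, the least favorable noise is then classical. It is Gaussian under a power constraint [7] and a squared cosine under an amplitude constraint [9], and Huber's theory [8] supplies the matching estimators. We ask for the least favorable noise of a quantized sensor, and whether one bit per sensor remains optimal against it.

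The closest earlier results are the following. Hodges and Lehmann [10] showed that the sign of an observation carries information at least $1/(3\sigma^2)$ when the noise is symmetric and unimodal. Without unimodality it may carry none. Poor and Thomas [11] designed robust quantizers for detection in contaminated noise. Kipnis and Duchi [5] found the exact risk of sequential one-bit estimation for a class of known log-concave densities, and Kumar and Vatedka [6] allowed an unknown scale. One-bit schemes for unknown bounded noise appear in [12], [13]. For mean estimation under a moment bound, the optimal sample complexity is now known up to constant factors, with feedback [14] and without it [15], [16]. The threshold distribution of an exactly unbiased one-bit code is optimized in [17]. To our knowledge, neither the least favorable noise nor the sharp constants below have been identified.

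Our contributions are as follows.

- We prove a sharp inequality between the one-bit Fisher information and each $L^r$ norm of the noise. Equality holds only for the cosine density of [1].
- We give explicit dithered quantizers that form a saddle point with this density. For bounded noise, the saddle point holds for every prior.
- We show that for bounded noise, two bits per sensor is optimal for every prior. Under a power constraint at low SNR, one bit is optimal.
- We determine the asymptotic minimax mean-square error (MSE) of one-bit sensors when neither the sensors nor the FC know the symmetric noise distribution.

Sec. II formulates the problem. Secs. III and IV treat moment constraints and bounded noise. Sec. V considers the rate constraint, Sec. VI the MSE, and Sec. VII concludes.

## II. Problem formulation

Sensor $i$ observes $Y_i=\theta+W_i$. The noises are independent of each other and of $\theta$. The prior of $\theta$ is any probability measure on $\mathbb R$. A point mass is allowed, and models a parameter that has already been localized.

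The sensor sends $U_i=\gamma_i(Y_i,T_i)$, which takes at most $D_i$ values. The dither $T_i$ is known to the FC and is independent of the parameter and the noises. Private randomization is covered, since revealing it cannot decrease the Fisher information. We drop the index $i$ when discussing one sensor.

Call a noise density $f$ *regular* if it is absolutely continuous and $f'$ is integrable. Its distribution function is denoted by $G$. For regular $f$, the probabilities $g_u(\theta,t)=P(\gamma(\theta+W,t)=u)$ are continuously differentiable in $\theta$. With $0/0=0$, define
$$
I(\theta)=E_T\sum_u\frac{(\partial_\theta g_u(\theta,T))^2}{g_u(\theta,T)},\qquad F(\gamma,f)=E_\theta[I(\theta)].
$$
Thus $F$ is the sensor's contribution to the posterior Fisher information, the criterion of [1].

Let $J_D(f)$ be the supremum of $I(0)$ over all $D$-level quantizers. By translation, $I(\theta)\le J_D(f)$ for every $\theta$. For $1\le r\le\infty$ and $s>0$, let $\mathcal F_r(s)$ be the set of regular densities with $\|W\|_r\le s$. The information that a $D$-level sensor can guarantee is
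$$
V_D=\sup_\gamma\ \inf_{f\in\mathcal F_r(s)}F(\gamma,f)\ \le\ \inf_{f\in\mathcal F_r(s)}J_D(f). \tag{1}
$$

We need the following form of the optimality of score-function quantizers [4].

**Lemma II.1.** If $f$ is regular and log-concave, then
$$
J_D(f)=\sup\sum_{j=1}^k\frac{(f(t_j)-f(t_{j-1}))^2}{G(t_j)-G(t_{j-1})},
$$
where the supremum is over $-\infty=t_0<\dots<t_k=\infty$ with $k\le D$.

*Proof.* It suffices to consider a fixed value of the dither. Let $S=-f'(W)/f(W)$. At $\theta=0$ we have $\partial_\theta g_u=E[S\,1\{U=u\}]$, and hence
$$
I(0)=\max_{c\in\mathbb R^D}E[2c_US-c_U^2].
$$
For fixed $c$, the integrand is maximized by choosing the $c_u$ nearest to $S$. Since $S$ is a nondecreasing function of $W$, this rule has interval cells. The displayed sum is the information of such a rule. ∎

## III. Binary quantizers under a moment constraint

Let $C$ have density $\frac12\cos w$ on $[-\pi/2,\pi/2]$. We call any positive multiple of $C$ a *cosine noise*. The noise in [1] is $2C/\pi$. Put $\kappa_r=\|C\|_r$, so that
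$$
\kappa_1=\frac\pi2-1,\qquad \kappa_2^2=\frac{\pi^2}4-2=0.4674\ldots,\qquad \kappa_\infty=\frac\pi2.
$$

### A. The least favorable noise

**Theorem III.1.** For every regular $f$ and every $1\le r\le\infty$,
$$
J_2(f)\,\|W\|_r^2\ \ge\ \kappa_r^2. \tag{2}
$$
Equality holds if and only if $W$ is a cosine noise.

*Proof.* The density of $C$ is log-concave and satisfies $f^2=G(1-G)$. Lemma II.1 gives $J_2=1$ for this density. By scaling, every cosine noise gives equality.

For the inequality, we may assume $J=J_2(f)<\infty$. Put $\varphi=\arcsin(2G-1)$. Wherever $0<G<1$,
$$
\varphi'(t)^2=\frac{f(t)^2}{G(t)(1-G(t))}.
$$
This is the information of the threshold quantizer at $t$, so $\varphi$ is $\sqrt J$-Lipschitz. For $t\ge0$,
$$
P(|W|\le t)=\frac{\sin\varphi(t)-\sin\varphi(-t)}2\le\sin\frac{\varphi(t)-\varphi(-t)}2\le\sin\min\Big\{\sqrt J\,t,\frac\pi2\Big\}.
$$
The right side is $P(|C|\le\sqrt J\,t)$. Thus $\sqrt J\,|W|$ is stochastically at least as large as $|C|$, which proves (2).

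Suppose that equality holds. Then $\sqrt J\,\|W\|_\infty=\pi/2$. This is immediate for $r=\infty$. For $r<\infty$ it holds because stochastically ordered nonnegative variables with equal finite $r$th moments have the same law. Hence $\varphi$ rises from $-\pi/2$ to $\pi/2$ on a centered interval of length $\pi/\sqrt J$. The Lipschitz bound forces $\varphi(t)=\sqrt J\,t$ there, so $\sqrt J\,W$ has the law of $C$. ∎

The same substitution explains why one density can be best in [1] and worst here. Take the sign quantizer and noise supported on $[-1,1]$. Then $I(\theta)=\varphi'(-\theta)^2$ and $\int_{-1}^1\varphi'=\pi$. A constant $\varphi'$ maximizes the minimum of $I$ on $[-1,1]$, which is the performance limit of [1], [2]. It also minimizes both the maximum and the average of $I$.

### B. A quantizer that does not need the noise density

In Theorem III.1 the threshold may depend on $f$. We now replace it by a random threshold with a fixed law. For $1\le r<\infty$, let $T$ have density
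$$
q(t)=\frac1{2\kappa_r^r}\int_{|t|}^{\pi/2}x^{r-1}\cos x\,dx,\qquad |t|\le\frac\pi2 .
$$
For $r=2$, this is $q(t)=(\pi/2-\cos t-t\sin t)/(\pi^2/2-4)$. Define
$$
U=\operatorname{sgn}(Y-T),\qquad \psi=\frac{U+\sin T}{\cos T}, \tag{3}
$$
and put $\mu(y)=E[\psi\mid Y=y]$ and $m(y)=E[\psi^2\mid Y=y]$. Following Huber's approach [8], we have taken $\psi$ to be the score under the least favorable noise.

**Lemma III.2.** The function $\mu$ is odd, the functions $\mu'\ge0$ and $m$ are bounded and Lipschitz, and
$$
2\mu'(y)-m(y)=1+\frac2r\left(1-\frac{\min\{|y|,\pi/2\}^r}{\kappa_r^r}\right). \tag{4}
$$

*Proof.* The density $q$ is even and Lipschitz. Near $\pm\pi/2$ it is smooth from the inside and has a double zero. For $|y|<\pi/2$,
$$
\mu'(y)=\frac{2q(y)}{\cos y},\qquad m'(y)=\frac{4q(y)\sin y}{\cos^2y},
$$
and both derivatives vanish for $|y|>\pi/2$. This gives the symmetry and regularity claims. For $0<|y|<\pi/2$,
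$$
(2\mu'-m)'(y)=\frac{4q'(y)}{\cos y}=-\frac{2\operatorname{sgn}(y)|y|^{r-1}}{\kappa_r^r}.
$$
Hence (4) holds up to an additive constant.

To find the constant, let $Y=C$. Then $E\mu'(C)=\int q=1$. Also $P(U=\pm1\mid T)=(1\mp\sin T)/2$, which gives $E[\psi^2\mid T]=1$. Both sides of (4) therefore have mean $1$, and the constant is zero. ∎

**Theorem III.3.** Let $1\le r<\infty$, $b>0$ and $c\in\mathbb R$. The quantizer $\gamma(y,T)=\operatorname{sgn}(\kappa_r(y-c)/b-T)$ satisfies
$$
F(\gamma,f)\ge\kappa_r^2/b^2
$$
for every prior and every regular $f$ with $\|\theta-c+W\|_r\le b$. Consequently:

1. For a point prior and the class $\mathcal F_r(s)$, we have $V_2=\kappa_r^2/s^2$. This quantizer, with $c=\theta$ and $b=s$, forms a saddle point with the noise $sC/\kappa_r$.
2. For a prior of variance $\sigma_\theta^2$ and the class $\mathcal F_2(\sigma)$,
$$
\frac{\pi^2/4-2}{\sigma^2+\sigma_\theta^2}\le V_2\le\frac{\pi^2/4-2}{\sigma^2}. \tag{5}
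$$

*Proof.* By translation and scaling, take $c=0$ and $b=\kappa_r$. For each dither value and each output, use $g'^2/g\ge2\psi g'-\psi^2g$. Summing over the outputs and averaging over $T$ gives
$$
I(\theta)\ge E_W[2\mu'(\theta+W)-m(\theta+W)].
$$
By (4), the prior average of the right side is at least $1$.

The lower bound in 1) follows. For 2), take $c=E\theta$ and $b^2=\sigma^2+\sigma_\theta^2$. Both upper bounds follow from (1) with cosine noise. ∎

For Gaussian noise, $J_2=2/(\pi\sigma^2)$. At low SNR, a one-bit network sized for Gaussian noise therefore needs about 36% more sensors to keep its guarantee against all noises of the same power.

## IV. Bounded noise

We now consider $\mathcal F_\infty(a)$, for which the one-bit value does not depend on the prior. Put
$$
L=\frac{2a}{D-1},\qquad P=DL,\qquad \omega=\frac{2\pi}P=\frac\pi a\Big(1-\frac1D\Big).
$$
Let $T$ be uniform on $[0,P)$, and let the sensor send
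$$
U=\lfloor (Y+T)/L\rfloor \bmod D. \tag{6}
$$
Dithered periodic quantizers are standard [18], [19]. The next result gives their exact worst-case information at this step size.

**Proposition IV.1.** For every $D\ge2$, every $f\in\mathcal F_\infty(a)$ and every $\theta$, the quantizer (6) has $I(\theta)\ge\omega^2$. Equality holds exactly for the density
$$
f_D(w)=\frac\omega D\sum_{j=0}^{D-1}\sin\big(\omega(w+a-jL)\big)\,1\{w\ge jL-a\}.
$$

*Proof.* Let $h$ be the convolution of $f$ with the uniform density on $[-L/2,L/2]$. It vanishes outside $(-P/2,P/2)$, and
$$
g_u(\theta,t)=L\sum_{k\in\mathbb Z}h\big((u+\tfrac12)L+kP-\theta-t\big).
$$
The translates of $h$ do not overlap. Averaging over $t$ and summing over the $D$ outputs gives $I(\theta)=\int h'^2/h$.

If this integral is finite, then $\sqrt h\in H_0^1(-P/2,P/2)$. Wirtinger's inequality gives, as in [9],
$$
I(\theta)=4\int\big((\sqrt h)'\big)^2\ge\frac{4\pi^2}{P^2}=\omega^2 .
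$$
Equality holds exactly when $h(z)=(1+\cos\omega z)/P$ on $[-P/2,P/2]$.

The relation $Lh'(z)=f(z+L/2)-f(z-L/2)$ determines a compactly supported $f$ from $h$. By telescoping, $f_D$ satisfies this relation for the extremal $h$. It vanishes for $w\ge a$, where all $D$ sines are present and cancel. For $w=jL-a+x$ with $0\le x\le L$ and $0\le j\le D-2$,
$$
f_D(w)=\frac\omega D\,\frac{\sin(\omega x+j\pi/D)\,\sin((j+1)\pi/D)}{\sin(\pi/D)}\ge0 .
$$
Finally, $f_D$ is Lipschitz and $\int f_D=\int h=1$. ∎

**Theorem IV.2.** For the class $\mathcal F_\infty(a)$ and every prior,
$$
V_2=\frac{\pi^2}{4a^2},\qquad \frac{\pi^2}{a^2}\Big(1-\frac1D\Big)^2\le V_D\le\frac{\pi^2}{a^2}.
$$
For $D=2$, the quantizer (6) and the noise $2aC/\pi$ form a saddle point, and no other noise is least favorable.

*Proof.* Proposition IV.1 gives the lower bounds. It also gives uniqueness, because $f_2$ is the density of $2aC/\pi$. For the upper bounds use (1). The cosine noise has $J_2=\pi^2/(4a^2)$. The density $a^{-1}\cos^2(\pi w/2a)$ on $[-a,a]$ has unquantized Fisher information $\pi^2/a^2$, which bounds $J_D$. ∎

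## V. Bit allocation under rate constraints

As in [1], suppose that the number of sensors is free and that
$$
\sum_i\lceil\log_2D_i\rceil\le R .
$$
Each sensor's noise density may be any member of the class. Information adds over sensors, so an allocation guarantees $\sum_iV_{D_i}$.

For bounded noise, Theorem IV.2 shows that two bits beat one bit, and also beat four or more. To exclude three bits we need $V_8<27\pi^2/(32a^2)=8.327\ldots/a^2$. The margin is small, and we use an explicit density together with a finite numerical certificate.

**Lemma V.1.** There is a symmetric $f\in\mathcal F_\infty(a)$ with $J_8(f)<8.32/a^2$.

*Proof.* Let $M=358800$. Define $\ell$ on $[0,M]$ by the following rules.

- On $[0,1]$, $\ell(x)=\sqrt x$.
- On $[x_1,x_{22}]$, $\ell$ interpolates the nodes $(x_k,\ell_k)$ of Table I linearly.
- On $[x_{22},M/2]$, $\ell$ is constant.
- $\ell(M-x)=\ell(x)$.

**Table I.** Nodes and certificate, with $x_0=\ell_0=\Lambda_0=0$.

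| $k$ | $x_k$ | $\ell_k$ | $\Lambda_k$ | $i(k)$ | $k$ | $x_k$ | $\ell_k$ | $\Lambda_k$ | $i(k)$ |
|---|---|---|---|---|---|---|---|---|---|
| 1 | 1 | 1 | 0 | 0 | 12 | 8720 | 226 | 5.121 | 6 |
| 2 | 3.3 | 2 | 0.213 | 0 | 13 | 13330 | 294 | 5.881 | 6 |
| 3 | 12 | 4 | 0.334 | 0 | 14 | 19750 | 373 | 6.607 | 7 |
| 4 | 40 | 8 | 0.600 | 0 | 15 | 28400 | 462 | 7.276 | 9 |
| 5 | 116 | 15 | 0.940 | 0 | 16 | 39700 | 558 | 7.838 | 9 |
| 6 | 267 | 25 | 1.341 | 0 | 17 | 53750 | 656 | 8.272 | 11 |
| 7 | 589 | 41 | 1.854 | 0 | 18 | 71100 | 753 | 8.574 | 12 |
| 8 | 1105 | 61 | 2.373 | 2 | 19 | 91200 | 840 | 8.710 | 13 |
| 9 | 1965 | 88 | 2.984 | 2 | 20 | 114500 | 914 | 8.696 | 14 |
| 10 | 3370 | 124 | 3.641 | 4 | 21 | 139600 | 966 | 8.561 | 15 |
| 11 | 5540 | 170 | 4.372 | 4 | 22 | 166000 | 993 | 8.337 | 16 |

*The density.* The slopes decrease, so $\ell$ is concave. Put $w(x)=\int_{M/2}^x dv/\ell(v)$ and define $G(w(x))=x/M$. Then $f(w(x))=\ell(x)/M$ and $(f'/f)(w(x))=\ell'(x)$. Thus $f$ is symmetric, log-concave and Lipschitz. Its support has half-width
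$$
a_0=2+\sum_{k=2}^{22}\frac{x_k-x_{k-1}}{\ell_k-\ell_{k-1}}\ln\frac{\ell_k}{\ell_{k-1}}+\frac{M/2-x_{22}}{\ell_{22}}=349.37\ldots<349.4 .
$$

For a finite partition of $[0,M]$ into intervals, let $Q$ be the sum of $(\Delta\ell)^2/\Delta x$ over its cells, and let $n$ be its number of interior cuts. By Lemma II.1, $MJ_8(f)$ is the supremum of $Q$ over partitions with $n\le7$. We show that every partition has
$$
Q-n\le17.45. \tag{7}
$$

*Reduction to the nodes.* Suppose that some cuts lie in $(0,1]$, the largest being $t^2$. A cell $[v,v']\subset[0,1]$ contributes $(\sqrt{v'}-\sqrt v)/(\sqrt{v'}+\sqrt v)\le1$. The cells ending at these cuts therefore contribute at most the number of these cuts.

The next cell $[t^2,v]$ has $v>1$ and contributes $(\ell(v)-t)^2/(v-t^2)$. This is convex in $t\in[0,1]$, so it is largest at $t=0$ or $t=1$. Hence, without decreasing $Q-n$, we may either delete all cuts in $(0,1]$ or replace them by a single cut at $1$. The right end is treated in the same way.

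If a cut lies inside a linear piece of $\ell$, then $Q$ is convex in its position. We may move it until it reaches a node or merges with another cut, again without decreasing $Q-n$. So we may assume that all cuts are at nodes $x_k$ or $M-x_k$.

*The certificate.* The entries of Table I satisfy the rational inequalities
$$
\Lambda_i+\frac{(\ell_k-\ell_i)^2}{x_k-x_i}-1\le\Lambda_k\qquad(0\le i<k\le22), \tag{8}
$$
$$
\Lambda_i+\Lambda_j+\frac{(\ell_i-\ell_j)^2}{M-x_i-x_j}\le17.45\qquad(0\le i,j\le22), \tag{9}
$$
as substitution shows. The left side of (8) is largest at the tabulated index $i(k)$. The left side of (9) is largest at $\{i,j\}=\{19,20\}$, where it is $17.4417\ldots$.

Let $[x_i,M-x_j]$ be the cell containing $M/2$. By (8) and induction, the cells and cuts on its left contribute at most $\Lambda_i$ to $Q-n$. Those on its right contribute at most $\Lambda_j$. Now (9) gives (7). Therefore
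$$
J_8(f)\,a_0^2\le\frac{24.45\times349.4^2}{358800}<8.32 .
$$
Rescaling the noise to half-width $a$ completes the proof. ∎

**Theorem V.2.**

1. For the class $\mathcal F_\infty(a)$, every prior and every even $R$, the unique optimal bit allocation is $R/2$ sensors with two bits each. It guarantees at least $9/8$ of the information guaranteed by $R$ binary sensors.
2. For the class $\mathcal F_2(\sigma)$ and every prior with $\sigma_\theta^2\le\sigma^2/20$, the unique optimal bit allocation is $R$ sensors with one bit each.

*Proof.* Since $V_D$ is nondecreasing in $D$, it suffices to compare the values $V_{2^b}/b$.

For 1), work in units of $\pi^2/a^2$. Theorem IV.2 and Lemma V.1 give
$$
V_2=\frac8{32},\qquad \frac{V_4}2\ge\frac9{32},\qquad \frac{V_8}3<\frac9{32},\qquad \frac{V_{2^b}}b\le\frac8{32}\quad(b\ge4).
$$

For 2), inequality (5) gives $V_2>0.445/\sigma^2$. For Gaussian noise, $\sigma^2J_D$ is one minus the least MSE of a $D$-level quantizer of a standard normal variable. For $D=4$ this MSE is $0.1175$ to four decimals [20], and the optimum is global [21]. By (1), $V_4/2<0.442/\sigma^2$, and $V_{2^b}/b\le1/(3\sigma^2)$ for $b\ge3$. ∎

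Thus the low-SNR conclusion of [1] survives when only the noise power is known. When only the amplitude is known, it fails at every SNR.

## VI. Estimation when the fusion center does not know the noise

We now show that the information bounds are attained by estimators that do not use the noise distribution. Let $\theta\in[-B,B]$. Let the noises be i.i.d. with an unknown symmetric law satisfying $\|W\|_r\le s$. No density is assumed.

The *risk* of a scheme is its largest MSE over all such parameters and laws. A scheme is *sequential* if each quantizer may depend on all earlier messages.

**Theorem VI.1.** Fix $B,s>0$ and $1\le r\le\infty$.

1. Every sequential scheme with $N$ one-bit sensors has risk at least $(N\kappa_r^2/s^2+\pi^2/B^2)^{-1}$.
2. For $r<\infty$, there are one-bit schemes that use a single broadcast from the FC and have risk $(1+o(1))\,s^2/(\kappa_r^2N)$.
3. For $r=\infty$, $s=a$ and fixed $D\ge2$, there are $D$-level schemes without feedback whose risk is at most
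$$
(1+o(1))\,\frac{a^2D^2}{\pi^2(D-1)^2N}.
$$
For $D=2$ this matches 1).

*Proof.* *Lower bound.* Fix a symmetric regular density $f$ in the class. Given the dithers and the earlier messages, each $D$-level message has information at most $J_D(f)$. By the chain rule, the transcript has information at most $NJ_D(f)$. The van Trees inequality [22], with the prior $B^{-1}\cos^2(\pi\theta/2B)$, gives
$$
\text{risk}\ge\big(NJ_D(f)+\pi^2/B^2\big)^{-1}. \tag{10}
$$
The noise $sC/\kappa_r$ yields 1).

In the rest of the proof, all implied constants are uniform in $\theta$ and in the noise law.

*A preliminary estimate.* Put $n=\lceil N^{3/4}\rceil$, $K=2B+2s$ and $A=B+K$. The first $n$ sensors send $U_i=\operatorname{sgn}(Y_i-T_i)$, with independent dithers uniform on $[-A,A]$. For $|\tau|\le B$, let
$$
\hat H(\tau)=\frac An\sum_{i\le n}U_i\,1\{|T_i-\tau|\le K\}.
$$
Its mean $H(\tau)$ is the expectation of $Y-\tau$ clipped to $[-K,K]$. Symmetry gives $H(\theta)=0$. Markov's inequality gives $-H'\ge P(|W|<2s)\ge1/2$ almost everywhere on $[-B,B]$.

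Let $\tilde\theta$ minimize $|\hat H|$ on $[-B,B]$, and put $\delta=\theta-\tilde\theta$. Then $|\delta|\le4\sup|\hat H-H|$. The function $\hat H/A$ is a difference of two interval frequencies of the variables $T_i+2AU_i$. The empirical distribution function of these variables has uniform error exceeding $x$ with probability at most $2e^{-2nx^2}$ [23]. Hence
$$
E\delta^4=O(n^{-2}),\qquad |\delta|\le2B. \tag{11}
$$

*The remaining sensors.* We use two more groups, of sizes $N-2n$ and $n$. Given $\tilde\theta$, they will supply mutually independent variables $\psi_i$ and bounded variables $\zeta_i$, respectively, such that
$$
E\psi_i=E\mu(W+\delta),\qquad E\psi_i^2=Em(W+\delta),\qquad E\zeta_i=E\mu'(W+\delta).
$$
Here $\mu$ is odd, and $\mu'$ and $m$ are bounded and Lipschitz. Moreover, $\beta=E\mu'(W)$ and $v=Em(W)$ will satisfy
$$
2\beta-v\ge\lambda \tag{12}
$$
for a constant $\lambda>0$ that does not depend on the noise law.

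For 2), scale so that $s=\kappa_r$, and broadcast $\tilde\theta$. The large group applies (3) to $Y_i-\tilde\theta$. Each sensor of the small group sends a bit with mean $\mu'(Y_i-\tilde\theta)/\max\mu'$, which the FC multiplies by $\max\mu'$. Lemma III.2 gives all the required properties, with $\lambda=1$.

For 3), fix $a'>a$ and let both groups use (6), with $L$, $P$ and $\omega$ computed from $a'$. The FC forms $Z_i=L(U_i+\frac12)-T_i$. Modulo $P$, this equals $Y_i$ plus an independent variable uniform on $[-L/2,L/2]$.

Since $a+L/2<P/2$, there is a smooth, odd, $P$-periodic function $\chi$ that equals $\omega\tan(\omega z/2)$ for $|z|\le a+L/2$. On that interval, $2\chi'-\chi^2=\omega^2$. Take $\psi_i=\chi(Z_i-\tilde\theta)$ and $\zeta_i=\chi'(Z_i-\tilde\theta)$. Then $\mu$ and $m$ are the moving averages of $\chi$ and $\chi^2$ over a window of length $L$, and (12) holds with $\lambda=\omega^2$. Only the FC uses $\tilde\theta$, so there is no feedback.

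*The estimator.* Inequality (12) implies $\beta\ge\lambda/2$ and
$$
\frac v{\beta^2}\le\frac{2\beta-\lambda}{\beta^2}\le\frac1\lambda .
$$
With bars denoting group averages, put
$$
\hat\beta=\max\{\bar\zeta,\lambda/2\},\qquad \hat\theta=\tilde\theta+\bar\psi/\hat\beta .
$$
Symmetry gives $E\mu(W)=0$. Thus $\bar\psi=\beta\delta+O(\delta^2)+\xi$, where $\xi=\bar\psi-E[\bar\psi\mid\delta]$, and
$$
E[\xi^2\mid\delta]\le\frac{v+O(|\delta|)}{N-2n},\qquad E[(\hat\beta-\beta)^2\mid\delta]=O(\delta^2+n^{-1}).
$$
The error is
$$
\hat\theta-\theta=\frac\xi{\hat\beta}+\delta\Big(\frac\beta{\hat\beta}-1\Big)+O(\delta^2).
$$
By (11), the last two terms have mean square $O(n^{-2})=o(1/N)$. Given $\delta$, the variables $\xi$ and $\hat\beta$ are independent, so the first term has mean square at most $(v/\beta^2+o(1))/N$. The risk is therefore at most $(1+o(1))/(\lambda N)$.

This proves 2). Letting $a'$ decrease to $a$ sufficiently slowly with $N$ proves 3). ∎

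The two-bit rule also holds for the MSE. Suppose that $|W|\le a$ and that $R$ bits are divided among sensors of equal resolution. Two-bit sensors without feedback achieve
$$
\limsup_{R\to\infty}\ R\cdot\text{risk}\le\frac{32a^2}{9\pi^2}.
$$
By (10), applied to the densities in Theorem IV.2 and Lemma V.1, every other number of bits gives a strictly larger constant, even with sequential feedback.

Symmetry cannot be dropped from part 2). For general zero-mean noise of bounded variance, one-bit estimation incurs an additional logarithmic factor [14].

## VII. Conclusion

We have shown that the cosine density is the least favorable noise for one-bit sensors under every $L^r$ constraint, $1\le r\le\infty$. We have also given quantizers and estimators that attain the resulting bounds without knowing the noise. For bounded noise, two bits per sensor is the optimal allocation for every prior.

We have not determined $V_D$ exactly for $D\ge3$, nor $V_2$ under a power constraint with a wide prior. For bounded noise, we conjecture that $V_D$ tends to $\pi^2(1-1/D)^2/a^2$ as the prior becomes diffuse, with the density $f_D$ of Proposition IV.1 least favorable.

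## References

[1] A. Vempaty, H. He, B. Chen, and P. K. Varshney, "On quantizer design for distributed Bayesian estimation in sensor networks," arXiv:1407.7152, 2014.

[2] H. Chen and P. K. Varshney, "Performance limit for distributed estimation systems with identical one-bit quantizers," *IEEE Trans. Signal Process.*, vol. 58, 2010.

[3] S. Kar, H. Chen, and P. K. Varshney, "Optimal identical binary quantizer design for distributed estimation," *IEEE Trans. Signal Process.*, vol. 60, 2012.

[4] P. Venkitasubramaniam, L. Tong, and A. Swami, "Quantization for maximin ARE in distributed estimation," *IEEE Trans. Signal Process.*, vol. 55, 2007.

[5] A. Kipnis and J. C. Duchi, "Mean estimation from one-bit measurements," arXiv:1901.03403.

[6] R. Kumar and S. Vatedka, "One-bit distributed mean estimation with unknown variance," arXiv:2501.18502.

[7] P. Stoica and P. Babu, "The Gaussian data assumption leads to the largest Cramér–Rao bound," *IEEE Signal Process. Mag.*, vol. 28, 2011.

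[8] P. J. Huber, "Robust estimation of a location parameter," *Ann. Math. Statist.*, vol. 35, 1964.

[9] P. J. Huber, "Fisher information and spline interpolation," *Ann. Statist.*, vol. 2, 1974.

[10] J. L. Hodges and E. L. Lehmann, "The efficiency of some nonparametric competitors of the $t$-test," *Ann. Math. Statist.*, vol. 27, 1956.

[11] H. V. Poor and J. B. Thomas, "Asymptotically robust quantization for detection," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[12] Z.-Q. Luo, "Universal decentralized estimation in a bandwidth constrained sensor network," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[13] H. Chen and P. K. Varshney, "Nonparametric one-bit quantizers for distributed estimation," *IEEE Trans. Signal Process.*, vol. 58, 2010.

[14] I. Lau and J. Scarlett, "Order-optimal sequential 1-bit mean estimation in general tail regimes," arXiv:2604.07796.

[15] Y. Miao, "Universal refinement without interaction: Order-optimal 1-bit mean estimation," arXiv:2607.24358.

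[16] I. Lau and J. Scarlett, "Non-adaptive 1-bit mean estimation: Minimax rates and the sample-interval tradeoff," arXiv:2609.08564.

[17] T. Jiang, M. Gao, and S. Cai, "Exact minimax one-bit unbiased compression: Heavy-tail necessity and finite-randomness approximation," arXiv:2609.27860.

[18] R. M. Gray and T. G. Stockham, "Dithered quantizers," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[19] P. T. Boufounos, "Universal rate-efficient scalar quantization," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[20] J. Max, "Quantizing for minimum distortion," *IRE Trans. Inf. Theory*, vol. 6, 1960.

[21] P. E. Fleischer, "Sufficient conditions for achieving minimum distortion in a quantizer," *IEEE Int. Conv. Rec.*, 1964.

[22] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

[23] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Ann. Probab.*, vol. 18, 1990.
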